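# No what-if? Expect regret! Tight bounds for index tuning from execution feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-driving index tuners aim to learn a good configuration by watching queries run, without consulting the query optimiser. Their regret guarantees assume that each index earns a reward of its own. In a real system the optimiser chooses one plan, a plan may need several indices, and a new index may displace a good plan with a bad one.

We determine how long learning takes when these effects are present. Suppose that there are $n$ candidate indices, that $k\le n/2$ of them fit in memory, and that a plan uses at most $r$ of them. The number of rounds necessary and sufficient for average regret $\epsilon$ on ad-hoc workloads is

$$(n/k)^{\Theta(D)},\qquad D=k^{\frac r{r+1}}\Big(\ln\frac1\epsilon\Big)^{\frac1{r+1}} .$$

The upper bound uses only total running times, and allows index creation costs and any ranking of plans by the optimiser. For $r\ge2$, the lower bound holds against adaptive tuners that also see every executed plan, provided that $n\ge k^2$ or that $\epsilon$ is polynomially small in $k$. In contrast, $n^{O(r)}$ rounds suffice at fixed accuracy if the tuner may ask which plan the optimiser would choose. A tuner can therefore dispense with the optimiser's cost estimates, but losing access to its plan choices carries a superpolynomial price.

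## 1 Introduction

Physical design tools traditionally compare configurations through the optimiser's what-if interface, and so inherit its estimation errors. Perera et al. [1] proposed removing this dependence. Their tuner materialises indices, observes query executions, and learns with the combinatorial bandit C²UCB [2]. It performs well on benchmarks and comes with an $\tilde O(\sqrt T)$ bound on approximate regret.

That bound applies when the expected reward of an index depends only on its own context. As [1] observes, some gains and regressions come from a change of plan and belong to no single index. The tuner divides these *unclaimed gains* equally among the participating indices, a step that the regret analysis does not cover. The main question thus remains open: *can execution feedback alone guarantee performance close to that of the best configuration?*

Treating every configuration as a separate arm gives such a guarantee after $(n/k)^{O(k)}$ rounds. Independent rewards would give one after polynomially many rounds. We show that the truth lies strictly between the two, and locate it up to a constant factor in the exponent.

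The paper makes the following contributions:

- We prove that, under random subsampling of a configuration, every query behaves like a query whose plans are disjoint and use exactly $r$ indices each (Section 3).
- We use this to build a bandit that learns any workload in $(n/k)^{O(D)}$ rounds (Section 4).
- We prove a matching lower bound for tuners that adaptively try full-size configurations and inspect the executed plans (Section 5). This rules out polynomial guarantees for every context design and reward-shaping rule based on this feedback, already for plans with two indices.
- We show that what-if calls returning only a plan, or recurring query templates, restore polynomial learning time (Section 6).

## 2 Problem Formulation

We follow the online formulation of [1, 3] and make the optimiser explicit. Let $I$ be a set of $n$ candidate indices. The feasible *configurations* form a family $\mathcal S\subseteq2^I$ that is closed under taking subsets, as it is under any memory budget. Each configuration has at most $k$ indices.

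**Definition 1.** A *query of width $r$* is a finite list of plans $(P_1,c_1),(P_2,c_2),\dots$. Plan $i$ needs the indices $P_i\subseteq I$, where $|P_i|\le r$, and takes time $c_i\in[0,1]$. The last plan needs no index. Under configuration $s$, a plan is *available* if $P_i\subseteq s$, and the first available plan is executed. We write $P(s)$ for its index set and $f(s)$ for its time.

The list is ordered by the optimiser's estimates, which need not agree with the true times. We assume only that the order of two plans does not depend on which other indices exist.

**Example 1.** In the list $(\{a,b\},0.9),(\{a\},0.2),(\emptyset,0.5)$, index $a$ is useful and index $b$ alone has no effect, while the two together cause a regression. The maintenance cost of an index $i$ can be modelled by the list $(\{i\},c),(\emptyset,0)$.

A *mini-workload* is a weighted average of queries. A *workload* is a sequence of mini-workloads with time functions $f_1,\dots,f_T$, fixed in advance and unknown to the tuner. At round $t$, the tuner:

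1. Chooses $s_t\in\mathcal S$ and pays the creation time $C_{cre}(s_{t-1},s_t)\in[0,\Gamma]$, where $s_0=\emptyset$ and $C_{cre}(s,s)=0$;
2. Pays the execution time $f_t(s_t)$; and
3. Receives feedback. *Time feedback* is a number $y_t\in[0,1]$ with conditional mean $f_t(s_t)$. *Plan feedback*, as used in [1], also reveals the plan executed by each query and its time, but not the rest of the list.

The regret is

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big[C_{cre}(s_{t-1},s_t)+f_t(s_t)\big]-\min_{s\in\mathcal S}\sum_{t=1}^Tf_t(s).$$

We study the information available to the tuner, and do not charge for recommendation time.

**Definition 2.** The *learning time* $T^*(\epsilon)$ is the least $T$ for which some tuner has $\mathrm{Reg}_T\le\epsilon T$ on every workload of width $r$.

Throughout, we write $\lambda=\ln(1/\epsilon)$ and $D=k^{r/(r+1)}\lambda^{1/(r+1)}$. For $1\le\lambda\le k$ we have $\max(\lambda,\sqrt k)\le D\le k$.

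**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2k$, $\mathcal S=\{s:|s|\le k\}$ and $\epsilon\ge e^{-k}$. Then*

$$(n/k)^{cD}<T^*(\epsilon)\le(1+\Gamma)\,(n/k)^{CD}$$

*in each of the following cases:*

- *(a) time feedback, $r\ge1$ and $\epsilon\le2^{-C}$;*
- *(b) plan feedback, $r\ge2$, $n\ge k^2$ and $\epsilon\le2^{-Cr}$;*
- *(c) plan feedback, $r\ge2$ and $\epsilon\le(2k)^{-Cr}$.*

For example, with two-index plans, $n\ge k^2$ and a small fixed $\epsilon$, learning takes $n^{\Theta(k^{2/3})}$ rounds. The lower bounds use one query per round, drawn independently from a fixed distribution. They need neither measurement noise nor creation costs.

## 3 Queries under Random Subsampling

To avoid trying every configuration, a tuner must predict the time of a large configuration from trials of small ones. We first study what happens when each index of a configuration is kept independently with probability $p$.

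Put $u=1-p^r$. Call a function of $p\in(0,1]$ *positive* if it is given by a power series in $u$ with nonnegative coefficients, converging for $u\in[0,1)$. Sums and products of positive functions are positive. So is $p^{j-r}=(1-u)^{-(r-j)/r}$ for $0\le j\le r$, by the binomial series.

**Lemma 1.** *Let $\mathcal H$ be a family of subsets of a finite set $V$, each of size at most $r$. Let $R$ contain each element of $V$ independently with probability $p$. Then $Z_{\mathcal H}(p)=\Pr[R\text{ contains no member of }\mathcal H]$ is positive.*

*Proof.* We use induction on $|V|$. If $V$ is empty, $Z_{\mathcal H}$ is the constant $0$ or $1$. Otherwise the Margulis–Russo formula gives

$$-Z_{\mathcal H}'(p)=\sum_{v\in V}\Pr\big[R\setminus\{v\}\text{ contains no member, and }R\cup\{v\}\text{ contains one}\big].$$

Order $\mathcal H$, and split the event for $v$ according to the first member $P$ contained in $R\cup\{v\}$. Necessarily $v\in P$. The event for $(v,P)$ holds exactly when $P\setminus\{v\}\subseteq R$ and $R\setminus P$ contains no member of

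$$\mathcal H_{v,P}=\{E\setminus P:\ E\in\mathcal H,\text{ and }v\notin E\text{ or }E\text{ precedes }P\}.$$

These two conditions are independent, and $\mathcal H_{v,P}$ is a family on the smaller set $V\setminus P$. Since $du/dp=-rp^{r-1}$,

$$\frac{dZ_{\mathcal H}}{du}=\frac1r\sum_{P\in\mathcal H}\sum_{v\in P}p^{|P|-r}\,Z_{\mathcal H_{v,P}}(p).$$

The right-hand side is positive by induction. Integrating from $u=0$, where $Z_{\mathcal H}\ge0$, completes the proof. ∎

For a time function $f$ and a configuration $s$, the expected time after subsampling is the polynomial

$$F(p)=\sum_{U\subseteq s}p^{|U|}(1-p)^{|s|-|U|}f(U).\tag{1}$$

**Theorem 2.** *For every mini-workload of width $r$ and every configuration $s$, there are $a_0,a_1,\ldots\in[0,1]$, with $a_0=f(s)$, such that*

$$F(p)=p^r\sum_{m\ge0}a_m(1-p^r)^m\qquad(0<p\le1).$$

*Proof.* By linearity it suffices to treat one query. Delete the plans that are unavailable under $s$. After subsampling, plan $i$ is executed with probability

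$$q_i(p)=p^{|P_i|}Z_{\mathcal H_i}(p),\qquad\mathcal H_i=\{P_l\setminus P_i:l<i\}.$$

By Lemma 1, $q_i(p)/p^r=\sum_ma_{im}u^m$ with $a_{im}\ge0$. Exactly one plan is executed, so $\sum_iq_i/p^r=1/(1-u)$. Comparing coefficients gives $\sum_ia_{im}=1$ for every $m$. Hence $a_m=\sum_ia_{im}c_i$ lies in $[0,1]$. Setting $p=1$ gives $a_0=f(s)$. ∎

The series in Theorem 2 is the expected time of an infinite list of *disjoint* plans of size $r$, with times $a_0,a_1,\dots$. However the original plans overlap, only a bounded sequence of numbers remains, and we want its first term.

**Example 2.** For the first query of Example 1 and $s=\{a,b\}$, we have $F(p)=0.5-0.3p+0.7p^2=p^2(0.9+0.35u+0.3875u^2+\cdots)$.

A contour integral recovers $a_0$ from values of $F$ at small complex $p$, where (1) is dominated by small sets. Appendix A carries this out and proves the following.

**Lemma 2.** *Let $1\le\ell\le k$, and put $\Delta=k^{r/(r+1)}\ell^{1/(r+1)}$, $\rho=\Delta/k$ and $d=\lceil32\Delta\rceil$. There are real numbers $\omega(m,j)$, depending only on $k,r,\ell,m,j$, with $|\omega(m,j)|\le e^{28\Delta}\rho^j$, such that*

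$$\Big|f(s)-\sum_{U\subseteq s,\ |U|\le d}\omega(|s|,|U|)\,f(U)\Big|\le9e^{-\ell}$$

*for every mini-workload of width $r$ and every $s$ with $|s|\le k$.*

The coefficients are the same for all queries. The formula can therefore be estimated even if no query ever recurs.

## 4 A Bandit for Interacting Indices

**Bandit learning algorithm.** We use exponential weights with occasional probes, a standard scheme [20]. The configuration changes only around probes, which limits creation time.

> **Algorithm 1.** Input: a probe distribution $\pi$ on $\mathcal S$, an estimator $\hat f_t$, and rates $\gamma,\eta$.
>
> 1. Let $\mu$ be uniform on $\mathcal S$, and draw an incumbent configuration from $\mu$.
> 2. In each round, with probability $1-\gamma$, use the incumbent.
> 3. Otherwise *probe*: draw $U\sim\pi$, use $U$, and compute $\hat f_t(s)$ for all $s\in\mathcal S$. Multiply $\mu(s)$ by $e^{-\eta\hat f_t(s)}$, normalise, and draw a new incumbent from $\mu$.

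**Lemma 3.** *Suppose that $|\hat f_t(s)|\le K$, where $K\ge1$. Suppose also that, given the past and that round $t$ is a probe, $\hat f_t(s)$ has mean within $\beta_t$ of $f_t(s)$ for all $s$, where $\beta_t$ is determined by earlier probes. With $\eta=\epsilon/(8K^2)$ and $\gamma=\epsilon/(8(1+2\Gamma))$,*

$$\mathrm{Reg}_T\le\frac{\epsilon T}4+2\sum_t\mathbb E\beta_t+\frac{64(1+2\Gamma)K^2\ln|\mathcal S|}{\epsilon^2}+\Gamma .$$

*Proof.* Let $\mu_t$ be the distribution at the start of round $t$, and let $\xi_t$ indicate a probe. Since $\eta K\le1$, the usual exponential-weights inequality gives, for every $s$,

$$\sum_t\xi_t\big(\langle\mu_t,\hat f_t\rangle-\hat f_t(s)\big)\le\frac{\ln|\mathcal S|}\eta+\eta K^2\sum_t\xi_t .$$

Taking expectations and dividing by $\gamma$,

$$\sum_t\mathbb E\big[\langle\mu_t,f_t\rangle-f_t(s)\big]\le\frac{\ln|\mathcal S|}{\eta\gamma}+\eta K^2T+2\sum_t\mathbb E\beta_t .$$

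Given the earlier probes, the incumbent has law $\mu_t$. The expected execution time in round $t$ is thus at most $\gamma+\mathbb E\langle\mu_t,f_t\rangle$. The configuration changes only in the first round, at a probe, or just after one, so the expected creation time is at most $\Gamma(1+2\gamma T)$. Adding these terms proves the claim. ∎

**Theorem 3.** *Let $\mathcal S$ be closed under subsets, with configurations of size at most $k\le n$, and let $e^{-k}\le\epsilon\le1/e$. With time feedback, Algorithm 1 achieves $\mathrm{Reg}_T\le\epsilon T$ for all $T\ge(1+\Gamma)(2n/k)^{CD}$, where $C$ is an absolute constant.*

*Proof.* Put $\ell=\ln(72/\epsilon)\le6\lambda$. Suppose first that $\ell\le k$, and apply Lemma 2, in which $\Delta\le3D$. Let $\pi(U)=\rho^{|U|}/W$ on the feasible sets of size at most $d$, where

$$1\le W\le\sum_{j\le d}\binom nj\rho^j\le(n/k)^d(1+k\rho/n)^n\le(n/k)^de^{\Delta}.$$

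Use the estimator

$$\hat f_t(s)=\frac{\omega(|s|,|U|)\,\mathbf 1[U\subseteq s]\,y_t}{\pi(U)} .$$

Every subset of $s$ is feasible, so Lemma 2 gives $\beta_t=\epsilon/8$. We may take $K=e^{28\Delta}W=(2n/k)^{O(D)}$.

If $\ell>k$, then $k\le6D$. In this case probe uniformly and use $\hat f_t(s)=|\mathcal S|\mathbf 1[U=s]y_t$. This estimator is unbiased, and $K=|\mathcal S|\le(en/k)^k=(2n/k)^{O(D)}$.

In both cases, Lemma 3 gives $\mathrm{Reg}_T\le\epsilon T$ once $T$ exceeds a constant multiple of $(1+\Gamma)K^2\epsilon^{-3}\ln(2|\mathcal S|)$. Finally, $\epsilon^{-1}\le e^D$ and $\ln|\mathcal S|\le D^2\ln(en/k)$. ∎

This proves the upper bound in Theorem 1.

## 5 A Matching Lower Bound

We hide a good configuration $s^*$ so that it affects the feedback only when the tuner has guessed many of its indices at once. Hiding it from the running times is the easier part. The difficulty is that the executed plans must also show no trace of $s^*$, even under large configurations that mix its indices with others. We achieve this by using Section 3 in reverse: two overlapping plans can be replaced by a long list of independent plans without changing what is observed.

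**Theorem 4.** *There is an absolute constant $c_0>0$ such that the following holds. Let $g=\lfloor n/k\rfloor\ge2$, let $0\le d\le k/2$ be an integer, and put $\sigma=c_0\exp(-5d^{r+1}/k^r)$. There is a random workload of width $r$ on which:*

- *the empty configuration has mean time $1/2$;*
- *a hidden configuration of size $k$ has mean time at most $1/2-G$; and*
- *every tuner has mean time at least $1/2-T\delta$ in each of the first $T$ rounds.*

*The values of $G$ and $\delta$ are given below, where $M\ge1$ is any integer.*

| | Feedback | $G$ | $\delta$ |
|---|---|---|---|
| (a) | time, $r\ge1$ | $\sigma/2$ | $g^{-(d+1)}$ |
| (b) | plan, $r\ge2$ | $\sigma/(2r\,4^{r+1})$ | $\binom k{d+1}g^{-(d+1)}$ |
| (c) | plan, $r\ge2$ | $\sigma/(2r^24^{r+1}M^2)$ | $g^{-(d+1)}+e^{-M/k^r}$ |

### 5.1 Building blocks

**A signal that vanishes on small overlaps.** The next lemma is proved in Appendix B.

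**Lemma 4.** *Let $u_j=1-(j/k)^r$ for $1\le j\le d\le k/2$. There is a real power series $H(u)=\sum_mh_mu^m$ with*

$$|h_m|\le(m+1)^{-3},\qquad H(u_1)=\dots=H(u_d)=0,\qquad h_0\ge\sigma .$$

**Groups, cells and blocks.** Fix $k$ disjoint *groups* of $g$ indices each. The hidden configuration $s^*$ takes one index from each group, uniformly and independently. Split each group into two *cells*: the *inner* cell holds the index of $s^*$, and the *outer* cell holds the rest. A configuration is *regular* if it has at most one index in each group.

For cells $A_1,\dots,A_r$, the *block* $(A_1,\dots,A_r)$ lists all tuples in $A_1\times\dots\times A_r$. Each tuple is a plan that needs the indices occurring in it, and plan feedback reveals the tuple. Under a regular configuration, at most one plan in a block is available.

**Pairs and chains.** For $r\ge2$, define $b_m$ by

$$2-(1-u)^{1/r}=\sum_{m\ge0}b_mu^m .$$

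Then $b_0=1$, $b_1=1/r$, and $b_{m+1}=b_m(m-1/r)/(m+1)$ for $m\ge1$. The last ratio is at least $m^2/(m+1)^2$, and $\sum_{m\ge1}b_m=1$. It follows that $b_m$ decreases to zero, and that

$$b_m\ge\frac1{rm^2}\quad(m\ge1),\qquad b_m\ge b_m-b_{m+1}\ge\frac1{r(m+1)^3}\quad(m\ge0).\tag{2}$$

We define two random lists over a set $\mathcal C$ of cells.

- A *pair* draws $A_0,\dots,A_r$ uniformly and independently from $\mathcal C$. It lists the block $(A_1,A_2,\dots,A_r)$ and then the block $(A_0,A_2,\dots,A_r)$.
- A *chain* draws a length $L$ with $\Pr[L>m]=b_m$. It lists $L$ independent uniform blocks from $\mathcal C^r$, numbered from $0$.

**Lemma 5.** *Let a regular configuration $s$ meet a fraction $x$ of the cells in $\mathcal C$. In both a pair and a chain, each $r$-tuple of indices of $s$ lying in these cells is the first available plan with probability $|\mathcal C|^{-r}(2-x)$. No other plan is available.*

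*Proof.* If $x=0$, no plan is available. Otherwise fix a tuple. In a pair, it lies in the first block with probability $|\mathcal C|^{-r}$. It is first available in the second block exactly when it lies in that block and $s$ misses $A_1$, which has probability $|\mathcal C|^{-r}(1-x)$.

In a chain, the tuple is first available in block $m$ with probability

$$|\mathcal C|^{-r}\,b_m(1-x^r)^m .\tag{3}$$

By the definition of $b_m$, these probabilities sum to $|\mathcal C|^{-r}(2-x)$. ∎

### 5.2 Proof of Theorem 4

Given $s^*$, each round draws one independent query from a *planted* distribution. We compare its feedback under configuration $s$ with a *null* feedback law that does not depend on $s^*$ and has mean time $1/2$. Let $\tau(s,s^*)$ be the total variation distance between the two laws.

It suffices to bound the mean time of $s^*$ and to show that

$$\mathbb E_{s^*}\,\tau(s,s^*)\le\delta\quad\text{for every }s\subseteq I.\tag{4}$$

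To see this, couple the planted and null runs of a tuner until their feedback first differs. The configurations in the null run are independent of $s^*$. By (4), the runs separate within $T$ rounds with probability at most $T\delta$. Times lie in $[0,1]$, so the tuner's mean time in the planted run is at least $1/2-T\delta$.

Below, $x=|s\cap s^*|/k$ and $u=1-x^r$. Unless stated otherwise, the time of a block or of an individual plan is an independent fair coin in $\{0,1\}$.

**Case (a).** The planted query first lists a single-index plan for every index outside $s^*$. It then lists $L$ independent uniform blocks of inner cells, where $\Pr[L>m]=(m+1)^{-3}$, and ends with the plan that needs no index. Block $m$ takes time $1$ with probability $\frac12(1-(m+1)^3h_m)$, and time $0$ otherwise.

The observed time is a fair coin unless $s\subseteq s^*$. For $s\subseteq s^*$, its mean is

$$\frac12-\frac12\sum_m x^ru^mh_m=\frac12-\frac12x^rH(u).$$

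Take a fair coin as the null feedback. Then $\tau=0$ unless $s\subseteq s^*$ and $|s|>d$, an event of probability at most $g^{-(d+1)}$. At $s^*$ the mean time is $(1-h_0)/2$.

**Cases (b) and (c): the null query.** This query has four parts, in order:

1. A fixed *preamble* listing all two-index plans whose indices share a group;
2. A pair over all $2k$ cells;
3. A second, independent pair over all $2k$ cells; and
4. The plan that needs no index.

An irregular configuration always executes a plan from the preamble. A regular configuration never does, and the number of cells it meets equals the number of groups it meets. By Lemma 5, the feedback law in both cases is independent of $s^*$.

**The planted query.** Take $M=0$ in case (b). Draw a null query. With probability $4^{-(r+1)}$, all cells of the first pair are outer and all cells of the second are inner. On this event only, make two changes.

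First, replace the two pairs by independent chains, over the outer and the inner cells respectively. By Lemma 5, this leaves the feedback law unchanged under every configuration.

Second, if the outer chain has length $L'>M$, let block $m$ of the inner chain take time $1$ with probability

$$\frac12\Big(1-\frac{h_m}{rb_m}\Big),$$

and time $0$ otherwise. This is a probability by (2).

**Effect on the feedback.** Irregular configurations are unaffected. Let $s$ be regular and meet a fraction $x'$ of the outer cells. The conditional probability that $L'>M$ and that the outer chain has no available plan is

$$\psi=\mathbb E\big[\mathbf 1[L'>M]\,(1-x'^{\,r})^{L'}\big].$$

If $x'=0$, then $\psi=b_M$. Otherwise $x'\ge1/k$, so $\psi\le e^{-M/k^r}$.

By (3), for each tuple in $(s\cap s^*)^r$, the second change moves probability

$$\frac{\psi\,k^{-r}}{2r\,4^{r+1}}\sum_mh_mu^m$$

from the outcome "this plan, time $1$" to the outcome "this plan, time $0$". Nothing else changes. There are $(xk)^r$ such tuples, so

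$$\tau(s,s^*)=\frac{\psi\,x^r|H(u)|}{2r\,4^{r+1}}\le\psi,$$

and $\tau=0$ whenever $|s\cap s^*|\le d$. At $s^*$ we have $x=1$ and $x'=0$, so the mean time is $\frac12-b_Mh_0/(2r\,4^{r+1})$. With $b_0=1$ and (2), this gives both values of $G$.

In case (b), a union bound shows that a regular $s$ shares more than $d$ indices with $s^*$ with probability at most $\binom k{d+1}g^{-(d+1)}$.

In case (c), $\tau\le e^{-M/k^r}$ unless $s$ meets more than $d$ groups and agrees with $s^*$ in all of them. This event has probability at most $g^{-(d+1)}$. Thus (4) holds in both cases. ∎

### 5.3 Proof of the lower bound in Theorem 1

Take $d=\lfloor D/100\rfloor$. Then $5d^{r+1}/k^r\le\lambda/2000$.

In case (c) we may assume $n<k^2$, since otherwise case (b) applies. Take $M=k^{r+2}$. As $g\le k$, we have $e^{-M/k^r}\le g^{-(d+1)}$.

In case (b), we have $g\ge k\ge\lambda\ge Cr\ln2$ and $d+1\ge\sqrt k/100$. For $C$ large enough,

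$$\delta\le\Big(\frac{ek}{(d+1)g}\Big)^{d+1}\le\big(100e\,g^{-1/2}\big)^{d+1}\le g^{-(d+1)/3}.$$

In all three cases, therefore, $\delta\le2g^{-D/300}$. For $C$ large enough, the respective upper bounds on $\epsilon$ also give $G\ge4e^{-\lambda/1000}$.

Now let $T\le g^{D/600}$. Then

$$T\delta\le2\cdot2^{-D/600}\le2e^{-D/900}\le2e^{-\lambda/1000}.$$

The expected regret on the random workload is at least $T(G-T\delta)>\epsilon T$, so some fixed workload has regret greater than $\epsilon T$. Since $g\ge\sqrt{n/k}$, the theorem follows with $c=1/1200$. ∎

### 5.4 Consequences

**Approximate regret.** On these workloads the tuner's saving over using no index is at most a fraction $T\delta/G=e^{-\Omega(D)}$ of the best saving. For large $k$, settling for a constant fraction of the best saving, as the $\alpha$-regret of [1, 2] does, gives no escape.

**Polynomial regret bounds.** Fix $r\ge2$ and $\kappa>0$. Suppose that plan feedback allows $\mathrm{Reg}_T\le\Lambda T^{1-\kappa}$ for all $T$. Theorem 1 then gives $\Lambda>\epsilon\lfloor(n/k)^{cD}\rfloor^\kappa$. Take $\epsilon=e^{-ak}$ for a small constant $a$ depending on $\kappa$, so that $D\ge\sqrt a\,k$. For large $k$ we obtain $\Lambda\ge|\mathcal S|^{\Omega(1)}$. In particular, any $\sqrt T$ guarantee must carry a factor that is a fixed power of the number of configurations.

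**Unlimited memory.** Inequality (4) holds for configurations of every size. For $\mathcal S=2^I$, we can apply the lower bound with $k=\lfloor n/2\rfloor$ and Theorem 3 with $k=n$. In cases (a) and (c), with $\Gamma$ polynomial in $n$, this gives

$$T^*(\epsilon)=2^{\Theta\left(n^{r/(r+1)}\lambda^{1/(r+1)}\right)} .$$

**A perfect optimiser.** The construction above uses misestimates. They are unnecessary if the schema itself allows only one index per group, as with one clustered index per table.

**Proposition 1.** *If $\mathcal S$ consists of the regular configurations, the lower bound in Theorem 1(b) holds even when every list is sorted by true time.*

*Proof.* Give every block time $0$, and the final plan time $1$. The null query draws one pair over all cells and lists it with probability $1/2$. There is no preamble. The null feedback is independent of $s^*$, and its mean time is least when $s$ meets every group.

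Condition on all the drawn cells being inner, which has probability $2^{-(r+1)}$. By Lemma 5, the list is then equivalent to an inner chain with $\Pr[L>m]=b_m/2$. In the planted query, use instead

$$\Pr[L>m]=\frac12\Big(b_m+\frac{h_m}{2r}\Big).$$

By (2), this sequence is nonincreasing. It starts below $1$ and tends to $0$, so it defines a length distribution.

The probability of each tuple in $(s\cap s^*)^r$ changes by $2^{-r-3}k^{-r}H(u)/r$. The feedback is therefore null whenever $|s\cap s^*|\le d$, and $s^*$ beats the least null mean by $2^{-r-3}h_0/r$. The arguments of Sections 5.2 and 5.3 apply with this least mean in place of $1/2$. ∎

## 6 Why Not Ask the Optimiser?

The lower bound depends on the tuner not knowing which plan would have run under other configurations. Two practical sources supply this information. For simplicity, each round in this section consists of one query.

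**Theorem 5.** *Let $\mathcal S$ be closed under subsets, and let $n\ge2$.*

- *(i) Suppose that after a query runs, the tuner may make what-if calls, each returning only $P_t(s')$ for a feasible $s'$ of its choice. Then $(1+\Gamma)n^{O(r)}\epsilon^{-3}$ rounds suffice, with at most $(n+1)^r$ calls per probe.*
- *(ii) Suppose that each query belongs to one of $N$ recognisable templates. Queries of the same template have the same list of index sets, while their times may vary arbitrarily. With plan feedback and no what-if calls, $(1+\Gamma)Nn^{O(r)}\epsilon^{-3}$ rounds suffice.*

*Proof.* The plan executed under $s$ is also executed under every $s'$ with $P_t(s)\subseteq s'\subseteq s$. Hence $f_t(s)=f_t(P_t(s))$. Moreover, for $U\subseteq s$,

$$P_t(s)=U\iff P_t(U\cup Q)=U\text{ for all }Q\subseteq s\text{ with }|Q|\le r.\tag{5}$$

For the reverse implication, take $Q=P_t(s)$.

For (i), probe uniformly among the $K\le(n+1)^r$ feasible sets of size at most $r$. The estimator

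$$\hat f_t(s)=K\,\mathbf 1[P_t(s)=U]\,y_t$$

is unbiased. By (5), it can be evaluated for all $s$ from calls on the feasible sets $U\cup Q$. Apply Lemma 3.

For (ii), probe uniformly among the $K\le(n+1)^{2r}$ feasible sets of size at most $2r$, and record the executed plans. Once a template has been probed on all these sets, (5) determines its plan under every configuration, and we use the same estimator. Until then, put $\hat f_t=0$ and $\beta_t=1$. By the coupon collector bound, $\sum_t\mathbb E\beta_t\le NK(1+\ln K)/\gamma$. Apply Lemma 3 again. ∎

Neither algorithm reads an estimated cost. For two-index plans, $n\ge k^2$ and a small fixed $\epsilon$, the optimiser's plan choices reduce the learning time from $n^{\Theta(k^{2/3})}$ to $n^{O(1)}$.

## 7 Related Work

**Online physical design tuning.** Bruno and Chaudhuri [3] and Schnaitter and Polyzotis [4] give competitive algorithms that can evaluate costs under configurations not in use. The tuner of [1] learns from executions instead, and later systems [6, 7] develop learning-based tuning further. Our lower bound does not contradict the regret theorem in [1]. It shows that no theorem with polynomial dependence on $n$ and $k$ extends to arbitrary plan interactions. Deriving the cost of a large configuration from small ones goes back to atomic configurations [5], where it is done separately for each known query. The first observation in the proof of Theorem 5 is of this kind.

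**Combinatorial bandits.** A query in our model is a real-valued decision list [19] with monotone terms. Single-index plans and a perfect optimiser give sum-max rewards, for which Pasteris et al. [10] obtain polynomial $(1-1/e)$-regret. Simchowitz et al. [8] and Cesa-Bianchi and Papini [9] hide a good set using dependence that is visible only on that whole set. Their constructions have gaps exponentially small in $k$, corresponding to the end of our range where $D\approx k$. We know of no earlier tight bound at fixed accuracy for plans with several indices.

**Approximate inclusion–exclusion.** Linial and Nisan [11] and Kahn et al. [12] determine how well small intersections predict a union. Chierichetti et al. [13] show that slates of size $\Theta(\sqrt n)$ determine a random utility model to small constant error. These are the closest precedents for Lemma 2, and correspond to $r=1$. A bound on the size of informative sets does not by itself constrain an adaptive learner that may try large sets. Section 5 supplies that step.

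The exponent $r/(r+1)$ also appears in upper bounds on the approximate degree of width-$r$ DNF formulas [14, 15]. There the approximating polynomial may depend on the formula in any way. A tuner that runs each query once needs coefficients common to all queries.

**Bounded power series.** Recovering the constant term of a bounded power series from its behaviour near $1$ is studied by Borwein, Erdélyi and Kós [16] and in lossy population recovery [17, 18]. Our appendices use classical tools for such problems: a Carleman-type integral formula and Blaschke products. To our knowledge, the reduction to this setting in Theorem 2 and the replacement of pairs by chains are new.

## 8 Discussion and Future Avenues

**Scope.** The results concern worst-case workloads and the growth of learning time. We have not optimised the constants or run experiments, and Algorithm 1 keeps a weight for every configuration. The lower bounds assume that the visible description of a query reveals nothing about its list. Theorem 5(ii) shows how much such side information can help.

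**Remaining cases.** With plan feedback, the lower bound does not cover $r=1$. For $n<k^2$, it is stated only for polynomially small $\epsilon$. The upper bound holds in both regimes, but we do not know whether it is tight for $r=1$, or at fixed accuracy when $n$ is close to $k$.

**Few what-if calls.** Theorem 1 allows no calls, while Theorem 5(i) allows polynomially many per probe. The trade-off between these extremes is open.

## 9 Conclusions

Index configurations can be learned from execution feedback under arbitrary plan interactions and optimiser errors. In the regimes of Theorem 1 this takes $(n/k)^{\Theta(D)}$ rounds, which at fixed accuracy and plan width is far fewer than enumeration and far more than any polynomial. Knowing which plan the optimiser would choose brings the learning time down to a polynomial, even when its cost estimates are worthless.

## Appendix A Proof of Lemma 2

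Fix $s$, and let $F$ be the polynomial (1). For $\operatorname{Re}z>1/2$, put $\Phi(z)=F(z^{-1/r})$, using the principal branch. In this half-plane $u=1-1/z$ satisfies $|u|<1$. Theorem 2 and analytic continuation give

$$\Phi(z)=z^{-1}\sum_ma_mu^m,\qquad\Phi(1)=f(s).$$

For $\operatorname{Re}z\ge3/4$,

$$1-|u|\ge\frac{1-|u|^2}2=\frac{2\operatorname{Re}z-1}{2|z|^2}\ge\frac1{4|z|^2},$$

and hence $|\Phi(z)|\le4|z|$.

**A damping function.** Put $Y=\rho^{-r}\ge1$, so that $Y\ell=k\rho=\Delta$. Define

$$\zeta=\frac{z-3/4}{2Y},\qquad v=\frac\zeta{1+\zeta},\qquad\chi(z)=v+2v^2,\qquad\phi(z)=e^{9Y\ell(\chi(z)-\chi(1))} .$$

For $\operatorname{Re}z\ge3/4$ we have $|v|\le1$. Also $\chi(1)\ge1/(8Y+1)\ge1/(9Y)$. Thus $\phi(1)=1$, and $|\phi|\le e^{27\Delta}$ throughout this half-plane.

If $z=3/4+iy$ with $|y|\le Y$, then $\zeta=it$ with $|t|\le1/2$, and

$$\operatorname{Re}\chi(z)=\frac{t^2(3t^2-1)}{(1+t^2)^2}\le0 .$$

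So $|\phi|\le e^{-\ell}$ on this segment.

**The integral formula.** The function $\Phi(z)\phi(z)/z^2$ is $O(1/|z|)$ on $\operatorname{Re}z\ge3/4$. Cauchy's formula for this half-plane gives

$$f(s)=\frac1{2\pi}\int_{-\infty}^\infty\frac{\Phi(z)\phi(z)}{z^2(1-z)}\,dy,\qquad z=\tfrac34+iy .$$

The part with $|y|\le Y$ has absolute value at most

$$\frac{4e^{-\ell}}{2\pi}\int_{-\infty}^\infty\frac{dy}{1/16+y^2}=8e^{-\ell}.$$

By (1), the remaining part equals $\sum_{U\subseteq s}\omega(|s|,|U|)f(U)$, where

$$\omega(m,j)=\frac1{2\pi}\int_{|y|>Y}\frac{p^j(1-p)^{m-j}\phi(z)}{z^2(1-z)}\,dy,\qquad p=z^{-1/r}.$$

These numbers are real by conjugate symmetry. On the range of integration, $|p|\le\rho$, $|1-p|^{m-j}\le e^{k\rho}$ and $|z^2(1-z)|\ge|y|^3$. Hence $|\omega(m,j)|\le e^{28\Delta}\rho^j$.

**Truncation.** Sets of size greater than $d$ contribute at most

$$e^{28\Delta}\sum_{j>d}\binom kj\rho^j\le e^{28\Delta-d}(1+e\rho)^k\le e^{31\Delta-d}\le e^{-\ell},$$

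since $d\ge32\Delta$ and $\Delta\ge\ell$. The total error is at most $9e^{-\ell}$. ∎

## Appendix B Proof of Lemma 4

Put $\Sigma=\sum_{j\le d}(1-u_j)\le d^{r+1}/k^r$, and define

$$B_j(u)=\frac{u_j-u}{1-u_ju},\qquad B=\prod_{j=1}^dB_j,\qquad J(u)=(1-u)^6B(u).$$

The function $J$ is analytic on a neighbourhood of the closed unit disc, has real Taylor coefficients $J_m$, and vanishes at each $u_j$. Since $u_j\ge1/2$, we have $J_0=\prod_ju_j\ge e^{-2\Sigma}$.

Let $|u|=1$ and $t=|1-u|>0$. Then $|B_j(u)|=1$. Also $t\le|1-u_ju|+(1-u_j)\le2|1-u_ju|$. For $1\le i\le3$, using $t\le2$,

$$|B_j^{(i)}(u)|=\frac{i!\,u_j^{i-1}(1-u_j^2)}{|1-u_ju|^{i+1}}\le2\,i!\,(1-u_j)(2/t)^{2i}.$$

Leibniz's rule gives $|B^{(i)}(u)|=O\big((1+\Sigma)^it^{-2i}\big)$, with an absolute implied constant. A second application shows that $|J|$ and $|J'''|$ are $O((1+\Sigma)^3)$ on the unit circle.

By Cauchy's estimates, $|J_m|\le C_1(1+\Sigma)^3(m+1)^{-3}$ for an absolute constant $C_1$. Take $H=J/(C_1(1+\Sigma)^3)$. Then $|h_m|\le(m+1)^{-3}$ and $h_0\ge e^{-5\Sigma}/C_1$, which proves the lemma with $c_0=1/C_1$. ∎

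## References

1. R. M. Perera, B. Oetomo, B. I. P. Rubinstein, R. Borovica-Gajic. No DBA? No regret! Multi-armed bandits for index tuning of analytical and HTAP workloads with provable guarantees. arXiv:2108.10130, 2021.
2. L. Qin, S. Chen, X. Zhu. Contextual combinatorial bandit and its application on diversified online recommendation. SDM, 2014.
3. N. Bruno, S. Chaudhuri. An online approach to physical design tuning. ICDE, 2007.
4. K. Schnaitter, N. Polyzotis. Semi-automatic index tuning: keeping DBAs in the loop. PVLDB, 2012.
5. S. Chaudhuri, V. Narasayya. An efficient, cost-driven index selection tool for Microsoft SQL Server. VLDB, 1997.
6. R. M. Perera, B. Oetomo, B. I. P. Rubinstein, R. Borovica-Gajic. HMAB: self-driving hierarchy of bandits for integrated physical database design tuning. PVLDB, 2022.
7. C. Wu, S. Chen, W. Wu, Y. Jing, Z. He, K. Zhang, X. S. Wang. UTune: towards uncertainty-aware online index tuning. arXiv:2601.18199, 2026.
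8. M. Simchowitz, K. Jamieson, B. Recht. Best-of-K bandits. COLT, 2016.
9. N. Cesa-Bianchi, M. Papini. m-Set adversarial bandits with winner feedback. arXiv:2610.10128, 2026.
10. S. Pasteris, A. Rumi, F. Vitale, N. Cesa-Bianchi. Sum-max submodular bandits. AISTATS, 2024.
11. N. Linial, N. Nisan. Approximate inclusion-exclusion. Combinatorica, 1990.
12. J. Kahn, N. Linial, A. Samorodnitsky. Inclusion-exclusion: exact and approximate. Combinatorica, 1996.
13. F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, A. Tomkins. Tight bounds for learning RUMs from small slates. NeurIPS, 2024.
14. A. Ambainis. Quantum walk algorithm for element distinctness. SIAM J. Comput., 2007.
15. A. A. Sherstov. Algorithmic polynomials. STOC, 2018.
16. P. Borwein, T. Erdélyi, G. Kós. Littlewood-type problems on [0,1]. Proc. London Math. Soc., 1999.
17. A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. FOCS, 2013.
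18. Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT, 2017.
19. R. L. Rivest. Learning decision lists. Machine Learning, 1987.
20. N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.
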